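# Certified Neural Approximation of Robust Nonlinear MPC from Counterexamples: Data Bounds in Terms of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can replace the online optimization in model predictive control (MPC). Deterministic certificates for this replacement usually require MPC solutions on a cover of the feasible set, whose size is exponential in the state dimension. We bound the amount of data by the size of the network instead. We assume Lipschitz dynamics, a robust MPC that tolerates input errors up to $\epsilon$ in the maximum norm, and a Lipschitz architecture with $P$ bounded parameters that contains a network with worst-case error below $\epsilon$. Our procedure alternates randomized training with a closed-loop test and adds one data point per failed test. If training samples uniformly from the networks that fit the data, the expected dataset size is $O(P\log 2\Lambda)$, where $\Lambda$ is the ratio of the parameter range to the required parameter precision. If training instead solves a randomized optimization problem globally, it is $O(P^2\log^2 2\Lambda)$. The controller is a median of networks whose number is linear in the state dimension, up to a logarithmic factor. It satisfies the constraints and an input-to-state stability estimate for every admissible disturbance. The test may need exponentially many model evaluations, and we prove that no method avoids exponentially many queries to a black-box plant.

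## 1 Introduction

Model predictive control enforces state and input constraints by solving an optimal control problem at every sampling instant. When the hardware cannot do this in time, the feedback law can be approximated offline. Neural networks (NNs) are a common choice, since a moderate network often represents a law that is far too large to tabulate.

Guarantees are usually transferred by making the MPC robust to an input error and then certifying that the approximation respects this error. The certificate is statistical in [3], kernel-based in [4], and based on Lipschitz constants in [2]. Discontinuous laws are treated on grids in [5], and performance bounds from adaptive covers are derived in [6].

Our starting point is Theorem 16 of Alsmeier, Pfefferkorn and Findeisen [1]. It gives almost sure feasibility and input-to-state stability (ISS) under absolutely continuous noise, provided that the optimizer is regular almost everywhere and the labeled data cover the feasible set. For a domain of width $R$ and a coverage radius $\delta$, this takes on the order of $(R/\delta)^{n_x}$ MPC solutions. Their four-state example uses 6,417,883 solutions for a network with 2,305 parameters, and they leave better scalability to future work.

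Other approaches avoid a labeled cover by accepting probabilistic guarantees [3,8,9] or by adding an online fallback [10]. Sufficient network sizes are studied in [7]. Closest to our method is the work of Ravanbakhsh, Sankaranarayanan and Seshia [11,12], who combine a learner, a verifier and an MPC demonstrator. Their iteration bounds use cutting planes and concern templates that are linear in the parameters. A similar loop for controllers that track stored demonstrations is analyzed in [13].

We prove such a bound for neural networks, whose sets of fitting parameters are nonconvex, and combine it with worst-case closed-loop guarantees. We keep the robust MPC design of [1] and assume that some network of the architecture meets the error bound with a positive margin. The contributions are:

1. **Data bound.** With uniform sampling of fitting networks, an expected $16P\ln(2\Lambda)+1$ labeled states suffice, in place of $(R/\delta)^{n_x}$. A bound quadratic in $P\log 2\Lambda$ holds when training is a global optimization. Each label costs a number of MPC solves logarithmic in the settling time.
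2. **Sure guarantees.** Constraint satisfaction and the ISS estimate hold for every bounded disturbance sequence. We use no constraint qualification, second-order condition, Lipschitz constant of the MPC law, or noise density.
3. **Sharpness.** With uniform sampling and a median of only $2s-1$ networks, the exponent $n_x$ drops to $n_x/s$. This exponent and the linear dependence on $P$ are sharp for the procedure. Any method that sees only MPC solutions needs exponentially many of them, even when $P=n_x$.

These gains have a price. Unlike [1], we use a verification step, which can be computationally expensive. The training rules are idealized, several networks are evaluated online, and inputs are measured in the maximum norm. We also do not claim that a small architecture always exists.

Several ingredients are borrowed. The loop follows [11,12], and querying the expert along the learner's trajectories follows [14]. Voting among random consistent hypotheses is the randomized halving method [15,16]. The proof of Lemma 8 adapts the coordinatewise stability analysis of perturbed leaders [17,18], and the grid test is a standard finite abstraction [20].

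Section 2 recalls the robust MPC scheme. Section 3 contains the data bound, the closed-loop theorem and the procedure. Section 4 proves the lower bounds on an example, and Section 5 concludes.

## 2 Robust MPC as the Source of Labels and Guarantees

We first describe the plant and absorb the approximation error into a state disturbance. We then state the properties of the robust MPC on which the analysis rests.

### 2.1 System and Control Objective

Consider

$$x_{k+1}=f(x_k,u_k)+\nu_k,\qquad \|\nu_k\|\le\epsilon_\nu, \tag{1}$$

with $f:\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$ and $\epsilon_\nu\ge0$. The disturbance is otherwise arbitrary. The task is to regulate the state to the origin subject to $x_k\in\mathcal X$ and $u_k\in\mathcal U$.

States carry any fixed norm. Inputs and network parameters carry the maximum norm, which is no restriction for single-input plants such as both examples in [1]. We write $\mathcal B_r$ for the closed ball of radius $r$ about the origin, and $\oplus,\ominus$ for the Minkowski sum and Pontryagin difference.

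**Assumption 1.** The sets $\mathcal X\subset\mathcal B_R$ and $\mathcal U$ are compact neighborhoods of the origin, and $f(0,0)=0$. On $\mathcal X\times\mathcal U$, the map $f$ is Lipschitz in $x$ and $u$ with constants $L_{f,x},L_{f,u}>0$.

### 2.2 Approximation Error as a State Disturbance

Fix a design tolerance $\epsilon>0$. If $x\in\mathcal X$, $u,u'\in\mathcal U$ and $\|u-u'\|\le\epsilon$, then $f(x,u')+\nu=f(x,u)+w$ with

$$\|w\|\le\bar w:=L_{f,u}\epsilon+\epsilon_\nu .$$

The MPC is designed for this combined bound, as in [1].

### 2.3 Robust MPC Scheme and Closed-Loop Properties

Let $r_n=\bar w\sum_{j=0}^{n-1}L_{f,x}^j$. Following [19], consider

$$
\begin{aligned}
V(x)=\min_{u_0,\dots,u_{N-1}}\ &\sum_{n=0}^{N-1}l(\bar x_n,u_n)+V_{\mathrm T}(\bar x_N)\\
\text{s.t. }\ &\bar x_0=x,\quad \bar x_{n+1}=f(\bar x_n,u_n),\quad \bar x_N\in\mathcal X_{\mathrm T},\\
&u_n\in\mathcal U\ominus\mathcal B_\epsilon,\quad \bar x_n\in\mathcal X\ominus\mathcal B_{r_n}\quad(0\le n<N).
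\end{aligned}\tag{2}
$$

Let $\mathcal X_N$ be the set of feasible states. Let $\kappa(x)$ be the first input of a global minimizer, selected by an arbitrary fixed rule. One *MPC solve* at $x$ either reports infeasibility or returns $V(x)$ and $\kappa(x)$.

**Assumption 2.** The costs $l$ and $V_{\mathrm T}$ are positive definite and Lipschitz on $\mathcal X\times\mathcal U$ and $\mathcal X$, respectively.

**Assumption 3.** The set $\mathcal X_{\mathrm T}$ is a compact neighborhood of the origin. There is a set $\Phi$ with

$$\mathcal X_{\mathrm T}\oplus\mathcal B_{L_{f,x}^{N-1}\bar w}\subset\Phi\subset\mathcal X\ominus\mathcal B_{r_{N-1}}$$

and a map $\kappa_{\mathrm T}:\Phi\to\mathcal U\ominus\mathcal B_\epsilon$ such that, for all $x\in\Phi$,

$$f(x,\kappa_{\mathrm T}(x))\in\mathcal X_{\mathrm T},\qquad V_{\mathrm T}(f(x,\kappa_{\mathrm T}(x)))\le V_{\mathrm T}(x)-l(x,\kappa_{\mathrm T}(x)).$$

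These are the usual terminal conditions for (2), with the inclusions needed by the shifting argument written out.

**Theorem 4** (Recursive feasibility and stability [19]; proof recalled in Section S1). *Under Assumptions 1–3 there are $\alpha_1,\alpha_2,\sigma\in\mathcal K_\infty$ and a continuous nondecreasing $\phi:[0,\infty)\to[0,\infty)$, with $\phi(v)<v$ for $v>0$, such that the following holds. If $x\in\mathcal X_N$ and $\|w\|\le\bar w$, then $x^+=f(x,\kappa(x))+w$ lies in $\mathcal X_N$, and*

$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\qquad V(x^+)\le\max\{\phi(V(x)),\sigma(\|w\|)\}. \tag{3}$$

Define $\beta(r,k)=\alpha_1^{-1}(\phi^k(\alpha_2(r)))$, where $\phi^k$ is the $k$-fold iterate, and $\gamma=\alpha_1^{-1}\circ\sigma$. Then $\beta$ is nondecreasing in $r$ and decreases to zero in $k$. Iterating (3) gives the ISS estimate of the MPC,

$$\|x_k\|\le\max\Big\{\beta(\|x_0\|,k),\ \gamma\big(\max_{j<k}\|w_j\|\big)\Big\}. \tag{4}$$

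Empty maxima are zero.

## 3 Certified Neural Approximation from Few MPC Solutions

We introduce the networks and training rules and bound how often a median of trained networks can be corrected. We then show that every closed-loop failure supplies such a correction. The section ends with the design procedure.

### 3.1 Feed-Forward Networks and Training Rules

An architecture is a family of maps $\kappa_\theta:\mathcal X\to\mathbb R^{n_u}$ indexed by $\theta\in\Theta$.

**Assumption 5.** The set $\Theta\subset[-B,B]^P$ is compact and convex with nonempty interior. For some $L_{\mathrm{NN}},L_\theta>0$, all $x,x'\in\mathcal X$ and all $\theta,\theta'\in\Theta$,

$$\|\kappa_\theta(x)-\kappa_{\theta'}(x')\|\le L_{\mathrm{NN}}\|x-x'\|+L_\theta\|\theta-\theta'\|.$$

This holds for every feed-forward architecture with Lipschitz activations and weights in a box.

Let $\mathcal Q\subset\mathcal X_N$ be the set of states that may receive a label. It will be either $\mathcal X_N$ or a finite grid.

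**Assumption 6.** For a given $\epsilon_0\in[0,\epsilon)$, there exists $\theta^*\in\Theta$ with $\|\kappa_{\theta^*}(x)-\kappa(x)\|\le\epsilon_0$ for all $x\in\mathcal Q$.

The parameter $\theta^*$ is unknown. Put

$$\mu=\frac{\epsilon-\epsilon_0}{4},\qquad \epsilon_{\mathcal D}=\epsilon_0+\mu,\qquad \Lambda=\max\Big\{1,\frac{BL_\theta}{\mu}\Big\},\qquad H=n_u\Big(1+\frac{4RL_{\mathrm{NN}}}{\mu}\Big)^{n_x}.$$

For a dataset $\mathcal D$ of pairs $(x,\kappa(x))$ with $x\in\mathcal Q$, the set of fitting parameters is

$$S(\mathcal D)=\{\theta\in\Theta:\ \|\kappa_\theta(x)-u\|\le\epsilon_{\mathcal D}\ \text{ for all }(x,u)\in\mathcal D\}.$$

It is compact and contains $\theta^*$. A *training run* returns a random element of $S(\mathcal D)$ by one of three rules, which is fixed throughout.

- **Rule A.** Draw $\theta$ uniformly from $S(\mathcal D)$.
- **Rule B.** Draw $g$ uniformly from $[-1,1]^d$ and minimize $\|g-\Psi(\theta)\|_2$ over $S(\mathcal D)$, where $\Psi(\theta)=\theta/B$ and $d=P$. This selects the fitting network closest to a random initialization.
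- **Rule C.** Proceed as in Rule B, with $J=\lceil\log_2 2\Lambda\rceil$, $d=2PJ$ and
$$\Psi(\theta)=\big(\cos(2^j\theta_i/B),\ \sin(2^j\theta_i/B)\big)_{1\le i\le P,\ 0\le j<J}.$$

Rule A is well defined. Indeed, the set $\theta^*+(\Theta-\theta^*)/(2\Lambda)$ lies in $\Theta$ and within distance $B/\Lambda\le\mu/L_\theta$ of $\theta^*$. It is therefore contained in $S(\mathcal D)$, so

$$\operatorname{vol}S(\mathcal D)\ge(2\Lambda)^{-P}\operatorname{vol}\Theta . \tag{5}$$

In Rules B and C the minimizer is almost surely unique, since $\Psi$ is injective and nearest points to a compact set are unique almost everywhere.

Fix an integer $s\ge1$. From $2s-1$ independent training runs we form the *median controller*

$$\pi(x)=\operatorname{median}\big(\kappa_{\theta_1}(x),\dots,\kappa_{\theta_{2s-1}}(x)\big), \tag{6}$$

with the median taken in each input coordinate. It is $L_{\mathrm{NN}}$-Lipschitz. Since a median can be computed by pairwise minima and maxima, $\pi$ is again a feed-forward network, with fixed ReLU layers at the output.

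### 3.2 Bounds on the Number of Approximation Errors

**Definition 7.** A $\delta$-coverage of a set $\mathcal A$ is a subset of $\mathcal A$ that has a point within distance $\delta$ of every point of $\mathcal A$.

In this subsection a coverage serves only the analysis and is never labeled. We need two lemmas. The first limits how often nearest points can move while a set shrinks, and it requires no convexity.

**Lemma 8** (Nested projections; proof in Section S2). *Let $T_0\supset T_1\supset\cdots$ be nonempty compact subsets of $[-1,1]^d$. Let $g$ be uniform on this cube, and let $p_t(g)$ be a Euclidean nearest point of $T_t$ to $g$. Then, for every $c>0$,*

$$\sum_{t\ge0}\Pr\big[\|p_t(g)-p_{t+1}(g)\|_\infty\ge c\big]^2\le\frac{64d^2}{c^2}.$$

The second lemma shows that every error of the median is shared by a definite fraction of trained networks. Let $q=\frac14H^{-1/s}$, and let $\theta$ be a fresh training run on the same dataset as $\pi$. Call $\pi$ *representative* if, for all $x\in\mathcal X$ and $u\in\mathbb R^{n_u}$,

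$$\Pr_\theta\big[\|\kappa_\theta(x)-u\|\ge\|\pi(x)-u\|-\mu\big]\ge q. \tag{7}$$

**Lemma 9.** *Under Assumptions 1, 5 and 6, for every dataset, the median controller is representative with probability at least $1/2$.*

**Proof.** Let $\delta=\mu/(2L_{\mathrm{NN}})$. A maximal $\delta$-separated subset $\mathcal Y$ of $\mathcal X$ is a $\delta$-coverage. Comparing volumes gives $|\mathcal Y|\le(1+2R/\delta)^{n_x}=H/n_u$.

Fix $y\in\mathcal Y$, an input coordinate $i$ and a sign $\xi\in\{-1,1\}$. Put $Y=\xi\kappa_{\theta,i}(y)$. The set $I=\{t:\Pr[Y\ge t]<q\}$ is an upper half-line, and $\Pr[Y\in I]\le q$. If $\xi\pi_i(y)\in I$, then at least $s$ of the $2s-1$ independent copies of $Y$ lie in $I$. This has probability at most

$$\binom{2s-1}{s}q^s\le4^{s-1}q^s=\frac1{4H}.$$

There are at most $2H$ triples $(y,i,\xi)$. Hence, with probability at least $1/2$, all of them satisfy

$$\Pr_\theta\big[\xi\kappa_{\theta,i}(y)\ge\xi\pi_i(y)\big]\ge q .$$

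Assume this event and take any $x,u$. Choose $i,\xi$ with $\xi(\pi_i(x)-u_i)=\|\pi(x)-u\|$, and choose $y\in\mathcal Y$ within $\delta$ of $x$. Whenever $\xi\kappa_{\theta,i}(y)\ge\xi\pi_i(y)$, the Lipschitz bounds give

$$\xi(\kappa_{\theta,i}(x)-u_i)\ge\|\pi(x)-u\|-2L_{\mathrm{NN}}\delta .$$

Since $2L_{\mathrm{NN}}\delta=\mu$, this proves (7). ∎

A *correction process* starts with $\mathcal D=\emptyset$. In each round it forms a fresh median controller $\pi$. It then either stops or adds one pair $(x,\kappa(x))$ with

$$x\in\mathcal Q,\qquad\|\pi(x)-\kappa(x)\|>\epsilon-\mu . \tag{8}$$

The state $x$ may depend arbitrarily on $\pi$ and on the past. Define

$$M=\begin{cases}4H^{1/s}P\ln(2\Lambda)&\text{for Rule A},\\[2pt] \big(32H^{1/s}P\Lambda\big)^2&\text{for Rule B},\\[2pt] \big(96H^{1/s}P\lceil\log_22\Lambda\rceil\big)^2&\text{for Rule C}.\end{cases}\tag{9}$$

**Theorem 10** (Number of corrections). *Under Assumptions 1, 5 and 6, the total number $n_{\mathcal D}$ of pairs added by any correction process satisfies*

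$$\mathbb E\,n_{\mathcal D}\le2M+1,\qquad\Pr[n_{\mathcal D}\ge t]\le e^{-t/8}\quad\text{for all integers }t\ge4M. \tag{10}$$

**Proof.** We show that every correction of a representative controller makes progress, bound the number of such corrections, and then account for the other rounds.

**Step 1.** Suppose a representative $\pi$ is corrected at $x$, and let $S'$ be the new fitting set. We have $\epsilon-\mu=\epsilon_{\mathcal D}+2\mu$. By (7) and (8), a fresh run $\theta$ on the old dataset satisfies

$$\|\kappa_\theta(x)-\kappa(x)\|>\epsilon_{\mathcal D}+\mu$$

with probability at least $q$. Every parameter in $S'$ has error at most $\epsilon_{\mathcal D}$ at $x$. Therefore, with probability at least $q$,

$$\|\theta-\theta'\|>\mu/L_\theta\ge B/\Lambda\qquad\text{for all }\theta'\in S'. \tag{11}$$

**Step 2.** Fix a realization of the process that contains at least $m$ corrections of representative controllers. We claim that $m\le M$.

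Under Rule A, each such correction removes at least a fraction $q$ of the current volume. By (5), $(1-q)^m\ge(2\Lambda)^{-P}$, so $m\le q^{-1}P\ln(2\Lambda)=M$.

Under Rules B and C, apply Lemma 8 to the images under $\Psi$ of the successive fitting sets. Inequality (11) implies $\|\Psi(\theta)-\Psi(\theta')\|_\infty\ge c$, where $c=1/\Lambda$ for Rule B and $c=2/3$ for Rule C. To see the latter, choose $i$ with $a=|\theta_i-\theta_i'|/B\in[1/\Lambda,2]$. For some $0\le j<J$ we have $2^ja\in[1,2]$. The two corresponding points on the unit circle are at distance at least $2\sin(1/2)$. One of their coordinates thus differs by at least $\sqrt2\sin(1/2)>2/3$.

Each of the $m$ corrections therefore contributes at least $q^2$ to the sum in Lemma 8. Hence $m\le64d^2/(cq)^2=M$.

**Step 3.** By Lemma 9, each round is representative with conditional probability at least $1/2$. Including the last round, at most $M+1$ rounds are representative. Taking expectations gives $\frac12\mathbb E(n_{\mathcal D}+1)\le M+1$.

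For the tail bound, count all rounds after termination as representative. The number of representative rounds among the first $t$ then stochastically dominates a binomial variable with parameters $t$ and $1/2$. If $n_{\mathcal D}\ge t$, this number is at most $M\le t/4$. Hoeffding's inequality bounds the probability of this event by $e^{-t/8}$. ∎

A process that stops only when no state satisfies (8) thus attains the uniform error bound on $\mathcal Q$ from a small dataset. However, a direct search for such states would require $\kappa$ everywhere. We next obtain them from the closed loop.

### 3.3 Recursive Feasibility and Stability Guarantees

Choose a test resolution $\eta\ge0$, an initial set $\mathcal X_0$, a safe set $\mathcal X_S$ and an integer $K\ge1$ such that

$$\mathcal X_S\cap\mathcal B_{\gamma(\bar w)+\eta}\subset\mathcal X_0\subset\mathcal X_N\subset\mathcal X_S\subset\mathcal X,\qquad\beta(R+\eta,K)\le\gamma(L_{f,u}\epsilon). \tag{12}$$

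The integer $K$ is a settling time of the MPC and always exists. The choice $\mathcal X_0=\mathcal X_S=\mathcal X_N$ is always admissible and corresponds to [1].

For system (1) with $u_k=\pi(x_k)$ and $x_0\in\mathcal X_0$, the desired properties are

$$x_k\in\mathcal X_S,\qquad u_k\in\mathcal U, \tag{13}$$

$$\|x_k\|\le\eta+\max\Big\{\beta(\|x_0\|+\eta,k),\ \gamma\big(L_{f,u}\epsilon+\max_{j<k}\|\nu_j\|\big)\Big\}. \tag{14}$$

Neither condition involves $\kappa$.

**Definition 11.** A *witness* against $\pi$ consists of a number $\bar\nu\in[0,\epsilon_\nu]$ and states $z_0,\dots,z_k$, with $0\le k\le2K$ and $z_0\in\mathcal X_0$, such that

$$z_j\in\mathcal X_S,\qquad\|z_{j+1}-f(z_j,\pi(z_j))\|\le L_{f,u}\mu+\bar\nu\qquad(j<k), \tag{15}$$

and at least one of the following holds:

- (a) $z_k\notin\mathcal X_S$;
- (b) $\|z_k\|>\max\{\beta(\|z_0\|,k),\gamma(L_{f,u}\epsilon+\bar\nu)\}$;
- (c) $z_k\in\mathcal X_S$ and $\pi(z_k)\notin\mathcal U\ominus\mathcal B_\mu$.

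The robustness of the MPC forces every witness to contain a large approximation error, and the value function locates it.

**Lemma 12.** *Under Assumptions 1–3 and (12), every witness contains a state $z_j\in\mathcal X_N$ with $\|\pi(z_j)-\kappa(z_j)\|>\epsilon-\mu$. Such a state and its label can be found with at most $1+\lceil\log_2(2K+1)\rceil$ MPC solves.*

**Proof.** Put

$$v_j=\max\{\phi^j(\alpha_2(\|z_0\|)),\ \sigma(L_{f,u}\epsilon+\bar\nu)\}.$$

Call an index $j\le k$ *good* if $z_j\in\mathcal X_N$ and $V(z_j)\le v_j$. One solve decides this. Index $0$ is good, and we declare $k+1$ not good. Bisection, always keeping a good left endpoint and a right endpoint that is not good, finds a good $j$ for which $j+1$ is not good. It takes at most $\lceil\log_2(k+1)\rceil$ solves, and at most one more gives $\kappa(z_j)$.

Suppose that $\|\pi(z_j)-\kappa(z_j)\|\le\epsilon-\mu$. Since $\kappa(z_j)\in\mathcal U\ominus\mathcal B_\epsilon$, we have $\pi(z_j)\in\mathcal U\ominus\mathcal B_\mu$.

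If $j=k$, this excludes (c), while goodness and (3) exclude (a) and (b). This contradicts Definition 11.

If $j<k$, then (15) gives $z_{j+1}=f(z_j,\kappa(z_j))+w$ with

$$\|w\|\le L_{f,u}(\epsilon-\mu)+L_{f,u}\mu+\bar\nu=L_{f,u}\epsilon+\bar\nu\le\bar w .$$

By Theorem 4, $z_{j+1}\in\mathcal X_N$ and $V(z_{j+1})\le\max\{\phi(v_j),\sigma(\|w\|)\}\le v_{j+1}$. So $j+1$ is good, which is again a contradiction. ∎

Witnesses can be produced by either of two tests.

The **exact test** searches over $x_0\in\mathcal X_0$ and all admissible disturbances for a violation of (13) or (14) at some time $k\le2K$. It returns a violating trajectory, cut at the first violation, or accepts if there is none. This is one finite-horizon falsification problem, solved globally. It allows $\eta=0$.

The **grid test** requires $\eta>0$ with

$$(1+L_{f,x}+L_{f,u}L_{\mathrm{NN}})\,\eta\le L_{f,u}\mu , \tag{16}$$

and finite, unlabeled $\eta$-coverages $\mathcal G_0\subset\mathcal G$ of $\mathcal X_0$ and $\mathcal X_S$, respectively. It searches for a witness that starts in $\mathcal G_0$ and whose states in $\mathcal X_S$ all belong to $\mathcal G$, and it accepts if there is none. This search is finite. For (b) and (c), it suffices to try the smallest admissible $\bar\nu$ for each grid sequence. For (a), it suffices to check whether the ball of radius $L_{f,u}\mu+\epsilon_\nu$ about $f(z_{k-1},\pi(z_{k-1}))$ leaves $\mathcal X_S$. The test evaluates $\pi$ and $f$ once per grid point.

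**Proposition 13.** *Under Assumptions 1 and 5, each test either returns a witness or accepts. If it accepts, then (13) and (14) hold for $0\le k\le2K$, all $x_0\in\mathcal X_0$ and all admissible disturbances.*

**Proof.** Consider a trajectory whose first violation occurs at time $k\le2K$, and set $\bar\nu=\max_{j<k}\|\nu_j\|$. This trajectory is itself a witness, which settles the exact test.

For the grid test, round each $x_j\in\mathcal X_S$, $j\le k$, to a grid point $z_j$ within distance $\eta$, with $z_0\in\mathcal G_0$. If $x_k\notin\mathcal X_S$, put $z_k=x_k$. For $j<k$ with $\pi(z_j)\in\mathcal U$,

$$\|z_{j+1}-f(z_j,\pi(z_j))\|\le\eta+(L_{f,x}+L_{f,u}L_{\mathrm{NN}})\eta+\|\nu_j\|\le L_{f,u}\mu+\bar\nu .$$

If $\pi(z_j)\notin\mathcal U\ominus\mathcal B_\mu$ for some $j<k$, cutting at the first such index gives a witness of type (c). Otherwise (15) holds throughout, and there are three cases.

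- If $x_k\notin\mathcal X_S$, then (a) holds.
- If $x_k\in\mathcal X_S$ and $\pi(x_k)\notin\mathcal U$, then (c) holds, because $\|\pi(z_k)-\pi(x_k)\|\le L_{\mathrm{NN}}\eta\le\mu$.
- If (14) fails, then (b) holds, because $\|z_k\|\ge\|x_k\|-\eta$ and $\|z_0\|\le\|x_0\|+\eta$.

In every case the grid test finds a witness. ∎

The design procedure repeats one round: train a median controller, test it, and on failure add the pair found by Lemma 12. The following is our main result.

**Theorem 14.** *Suppose that:*

- *(i) Assumptions 1–3 and 5 hold, and training follows Rule A, B or C;*
- *(ii) $\eta$, $\mathcal X_0$, $\mathcal X_S$ and $K$ satisfy (12), and the two sets are given to the test;*
- *(iii) either the exact test is used and Assumption 6 holds with $\mathcal Q=\mathcal X_N$, or the grid test is used and Assumption 6 holds with $\mathcal Q=\mathcal G\cap\mathcal X_N$.*

*Then the procedure stops with probability one, and:*

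1. *Every controller it returns satisfies the constraints (13) for all $k\ge0$, all $x_0\in\mathcal X_0$ and all disturbances with $\|\nu_k\|\le\epsilon_\nu$. If $\mathcal X_S=\mathcal X_N$, problem (2) remains feasible along every such trajectory.*
2. *All these trajectories satisfy the ISS estimate (14) for all $k\ge0$.*
3. *The dataset size satisfies (10). The procedure uses $n_{\mathcal D}+1$ tests, $(2s-1)(n_{\mathcal D}+1)$ training runs, and at most $n_{\mathcal D}(1+\lceil\log_2(2K+1)\rceil)$ MPC solves.*

*In particular, for $s=\lceil\log_2H\rceil$,*

$$\mathbb E\,n_{\mathcal D}\le16P\ln(2\Lambda)+1\quad\text{under Rule A},\qquad\mathbb E\,n_{\mathcal D}=O(P^2\log^22\Lambda)\quad\text{under Rule C},$$

*with an absolute constant in the second bound.*

**Proof.** We first prove termination. We then show that trajectories return to $\mathcal X_0$, and finally extend the ISS estimate to all times.

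**Step 1.** By Proposition 13 and Lemma 12, each failed test yields a feasible state with error greater than $\epsilon-\mu$. With the grid test this state lies in $\mathcal G$, since $\mathcal X_N\subset\mathcal X_S$. The procedure is therefore a correction process. Theorem 10 and Lemma 12 give termination and statement 3. For $s=\lceil\log_2H\rceil$ we have $H^{1/s}\le2$, and (9) gives the displayed bounds.

**Step 2.** For an accepted controller, (13) and (14) hold up to time $2K$ from every state in $\mathcal X_0$. At time $K$, together with (12), they give

$$x_K\in\mathcal X_S\cap\mathcal B_{\gamma(\bar w)+\eta}\subset\mathcal X_0 .$$

The closed loop is time invariant, so $x_{iK}\in\mathcal X_0$ for all $i\ge0$. Hence (13) holds at all times.

**Step 3.** For $k>2K$, choose $i$ with $K\le k-iK\le2K$ and apply (14) to the trajectory starting at $x_{iK}$. Its transient term is at most $\beta(R+\eta,K)\le\gamma(L_{f,u}\epsilon)$. Thus

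$$\|x_k\|\le\eta+\gamma\big(L_{f,u}\epsilon+\max_{j<k}\|\nu_j\|\big),$$

which implies (14). ∎

We now discuss the conditions and compare the result with [1, Theorem 16].

Condition (i) places no regularity requirement on the optimizer and none on the distribution of the noise. It does specify the training rule, whereas [1] admits any network that fits the full cover and meets the Lipschitz bound.

Condition (ii) with $\mathcal X_0=\mathcal X_S=\mathcal X_N$ needs a description of $\mathcal X_N$, as does the coverage condition in [1]. The cost of obtaining it is not counted. If a known set $\mathcal X_0$ of feasible states contains $\mathcal X\cap\mathcal B_{\gamma(\bar w)+\eta}$, one may take $\mathcal X_S=\mathcal X$, and no such description is needed.

Condition (iii) follows from the hypotheses of [1] whenever the network there meets its in-sample bound strictly. In that case the proof of [1, Theorem 13] bounds its error by some $\epsilon_0<\epsilon$ on $\mathcal X_N\setminus\mathcal Z$, where $\mathcal Z$ is a null set. Every successor ball $f(x,\kappa(x))+\mathcal B_{\bar w}$ lies in the closure of $\mathcal X_N\setminus\mathcal Z$. So Theorem 4 remains valid with $\mathcal X_N$ replaced by this closure. Taking the closure as $\mathcal X_0=\mathcal X_S$, we can choose the grid outside $\mathcal Z$.

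For $\eta=0$, estimate (14) is exactly what (4) gives when the input error is bounded by $\epsilon$. As in [1], it contains a residual term due to $\epsilon$. Its validity for every disturbance sequence replaces the almost sure statement of [1].

Rounding the measured state extends the theorem to laws with jumps of any size.

**Corollary 15.** *In the grid test, replace (16) by $(1+L_{f,x})\eta\le L_{f,u}\mu$. Let $Q:\mathcal X_S\to\mathcal G$ satisfy $\|Q(x)-x\|\le\eta$ and $Q(\mathcal X_0)\subset\mathcal G_0$. Then, under its remaining conditions, Theorem 14 holds for the feedback $u=\pi(Q(x))$. For every MPC law, some ReLU architecture satisfies Assumptions 5 and 6 on this grid, possibly with as many neurons as grid points.*

**Proof.** In the proof of Proposition 13, take $z_j=Q(x_j)$. The applied input is now $\pi(z_j)$, so the terms containing $L_{\mathrm{NN}}$ vanish. The other proofs are unchanged. The grid no longer depends on the architecture. Any data on it can be interpolated by projecting onto a line that separates the grid points and composing with a piecewise linear function. This is a ReLU network with one hidden layer. ∎

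### 3.4 Procedure for Certified NN Approximation

Algorithm 1 collects the steps. All of them are performed offline, and the deployed controller is static.

> **Algorithm 1: Synthesis of the median controller**
>
> 1. Design the robust MPC (2) for $\epsilon$ and $\epsilon_\nu$.
> 2. Choose an architecture, $\epsilon_0<\epsilon$, a training rule and $s$.
> 3. Choose a test and $\eta,\mathcal X_0,\mathcal X_S,K$ satisfying (12). Set $\mathcal D=\emptyset$.
> 4. Train $2s-1$ networks independently on $\mathcal D$ and form $\pi$ by (6).
> 5. Test $\pi$. If it is accepted, output it.
> 6. Otherwise, bisect the witness as in Lemma 12, add the resulting pair to $\mathcal D$, and return to step 4.

**Remark 16.** The validity of an accepted controller depends only on the test and on (12). Assumption 6 and the training rule are needed only to bound the number of rounds. Heuristic training that respects the Lipschitz bound may therefore delay or prevent termination, but it cannot produce a false certificate.

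**Remark 17.** With $s=\lceil\log_2H\rceil$, the state dimension affects the data bound only through $P$ and $\Lambda$. Enumerating a fine grid in $\Theta$ would need no labels, but up to exponentially many tests. Theorem 14 bounds MPC solves, training runs and tests simultaneously. Under Rule C with the exact test, the synthesis consists of an expected number of global optimization and falsification problems that is polynomial in $P$, $\log\Lambda$, $\log H$ and $\log K$. This is not a polynomial bound on running time.

## 4 Example

We use one explicit family of plants to show which parts of Theorem 14 cannot be improved.

### 4.1 Controller Design

Let $n=n_x$, $\mathcal X=[-1,1]^n$ with the maximum norm, $\mathcal U=[-4,4]$, and

$$f(x,u)=(u-3h(x))\,e_1 ,$$

where $e_1$ is the first unit vector and $h$ is a Lipschitz function with values in $[0,1]$ that vanishes on $\Phi=\mathcal B_{1/4}$. Take $N=1$, $\epsilon=1/8$, $\epsilon_\nu=0$, $\mathcal X_{\mathrm T}=\mathcal B_{1/8}$, $\kappa_{\mathrm T}=0$, $l=\|x\|_2^2+u^2$ and $V_{\mathrm T}=\|x\|_2^2$.

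Assumptions 1–3 hold. Problem (2) minimizes $u^2+(u-3h(x))^2$ subject to $|u-3h(x)|\le1/8$. Thus $\mathcal X_N=\mathcal X$ and

$$\kappa(x)=\max\{\tfrac32h(x),\ 3h(x)-\tfrac18\}.$$

Set $\mathcal X_0=\mathcal X_S=\mathcal X$ and $\epsilon_0=0$. Any controller that keeps the state in $\mathcal X$ must satisfy

$$|\pi(x)-3h(x)|\le1\qquad\text{for all }x\in\mathcal X. \tag{17}$$

### 4.2 Network Architectures

For $\varrho\in(0,1)$, let $\chi(y)=\max\{0,1-\|y\|_\infty/\varrho\}$. We consider three ReLU architectures, each of which satisfies Assumptions 5 and 6.

**(I)** Let $h=0$ and $n=sb$ for an integer $b$. Split $x$ and $\theta\in\Theta=[-1,1]^n$ into $s$ blocks of length $b$, and put

$$\kappa_\theta(x)=2\min\Big\{\|\theta\|/\varrho,\ \max_{1\le i\le s}\chi(x^{(i)}-\theta^{(i)})\Big\}.$$

Here $\theta^*=0$ and $L_{\mathrm{NN}}=L_\theta=2/\varrho$.

**(II)** Let $h=0$, let $P$ be even, and let $\Theta=[0,4]^P$. Put $\kappa_\theta(x)=\sum_{i=1}^P\theta_i\chi(x-c_i)$, where the bumps have centers $c_i\in\mathcal X$ and disjoint supports. Again $\theta^*=0$.

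**(III)** Let $1/(4\varrho)$ be an integer, and divide $[\frac12,1]^n$ into $(4\varrho)^{-n}$ cubes of side $2\varrho$. Let $h=\chi(\cdot-c)$, where $c$ is the center of a uniformly random cube. With $\Theta=[\frac12,1]^n$, put

$$\kappa_\theta(x)=\max\{\tfrac32\chi(x-\theta),\ 3\chi(x-\theta)-\tfrac18\}.$$

Here $P=n$ and $\theta^*=c$.

### 4.3 Results

**Proposition 18.**

- *(a) In case (I), Algorithm 1 with Rule A has $n_{\mathcal D}\ge\lfloor\varrho^{-n/s}/(4s)\rfloor$ with probability at least $2/3$.*
- *(b) In case (II), for every $s$, Algorithm 1 with Rule A has $n_{\mathcal D}\ge P/2$ with probability at least $3/4$.*
- *(c) In case (III), consider any randomized method that learns about $h$ only through at most $t$ offline queries, each an MPC solve or an evaluation of $f$. Its output satisfies (17) with probability at most $(t+1)(4\varrho)^n$.*

**Proof.** (a) Let $t_0=\lfloor\varrho^{-b}/(4s)\rfloor$. Each data point excludes at most a fraction $s\varrho^b$ of $\Theta$. During the first $t_0$ rounds, the fitting set therefore keeps at least $3/4$ of the volume. A training run then gives $\|\theta\|<\varrho$ with probability at most $\frac43\varrho^n$.

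Suppose the first $s$ networks of a round all have $\|\theta_j\|\ge\varrho$. At the state $x=(\theta_1^{(1)},\dots,\theta_s^{(s)})$, each of them outputs $2$. So $\pi(x)=2$, which violates (17). The probability of acceptance within $t_0$ rounds is thus at most $\frac43t_0s\varrho^n\le\frac13$.

(b) During the first $P/2$ rounds, at least $P/2+1$ bumps contain no data point. The fitting set is a box, so the values of $\pi$ at their centers are independent. Each exceeds $2$ with probability $1/2$. By (17), the probability of acceptance within these rounds is at most $(P/2)\,2^{-P/2-1}\le1/4$.

(c) Fix the method's random choices and answer its queries as if $h=0$. It queries the interiors of at most $t$ cubes and outputs one controller. This controller satisfies (17) for at most one center $c$, since (17) requires $\pi(c)\ge2$ and $\pi(c')\le1$ at every other center $c'$. If the true cube was not queried, the actual run is identical to this one. So the method succeeds for at most $t+1$ of the $(4\varrho)^{-n}$ centers. ∎

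In case (I), for fixed $n$ and $s$, Theorem 14 gives $\mathbb E\,n_{\mathcal D}=O(\varrho^{-n/s}\log(1/\varrho))$ as $\varrho\to0$. By (a), the exponent $n/s$ is exact. In particular, retraining a single network on counterexamples by Rule A can require as many data as a full cover, up to a constant depending on $n$. By (b), the linear dependence on $P$ is also necessary for the procedure.

In case (III), Rule A with $s=\lceil\log_2H\rceil$ needs an expected $O(n\log(1/\varrho))$ labels. By (c), a method that sees only MPC solutions needs on the order of $(4\varrho)^{-n}$ of them. Part (c) also shows that, for a black-box plant, the exponential cost can be moved from MPC solves to model evaluations but cannot be removed.

## 5 Conclusion

We showed that certified approximation of robust nonlinear MPC does not require labeling a cover of the feasible set. If a Lipschitz architecture contains a network that meets the error bound with a margin, randomized training and a closed-loop test produce a median controller that is safe and input-to-state stable for all admissible disturbances. The expected amount of data is nearly linear in the number of parameters under uniform sampling, and nearly quadratic under the optimization-based Rule C.

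It remains open whether comparable bounds hold for local gradient training of deep networks, and for which structured plants the closed-loop test can be carried out in polynomial time.

## Supplementary Material

### S1 Proof of Theorem 4

Let $(\bar x_n,u_n)$ be the selected optimal solution at $x$. Apply $u_1,\dots,u_{N-1}$ from $\tilde x_0=x^+$. By induction, $\|\tilde x_n-\bar x_{n+1}\|\le L_{f,x}^n\|w\|$. Since $r_{n+1}=r_n+L_{f,x}^n\bar w$, we get $\tilde x_n\in\mathcal X\ominus\mathcal B_{r_n}$ for $n\le N-2$. Assumption 3 gives $\tilde x_{N-1}\in\Phi$. Appending $\kappa_{\mathrm T}(\tilde x_{N-1})$ yields a feasible sequence, so $x^+\in\mathcal X_N$. The Lipschitz bounds on the costs and the terminal decrease give a constant $L_V>0$ with

$$V(x^+)\le V(x)-l(x,\kappa(x))+L_V\|w\|.$$

By compactness and positive definiteness, $l(x,u)\ge\alpha_1(\|x\|)$ on $\mathcal X\times\mathcal U$ for some $\alpha_1\in\mathcal K_\infty$. The terminal controller shows that $V\le V_{\mathrm T}$ on the neighborhood $\mathcal X_{\mathrm T}$ of the origin. Since $V$ is bounded on $\mathcal X_N$, a bound $\alpha_2$ exists.

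With $a=\alpha_1\circ\alpha_2^{-1}$, we obtain $V(x^+)\le V(x)-a(V(x))+L_V\|w\|$. Distinguishing whether or not $L_V\|w\|\le a(V(x))/2$ gives (3) with

$$\phi(v)=\max_{0\le t\le v}\big(t-\tfrac12a(t)\big),\qquad\sigma(r)=a^{-1}(2L_Vr)+L_Vr .\qquad∎$$

### S2 Proof of Lemma 8

We express nearest points as gradients of convex potentials, and then show that moving them costs potential.

**Step 1.** For $g\in\mathbb R^d$, define

$$\psi_t(g)=\max_{y\in T_t}\big(g^\top y-\tfrac12\|y\|_2^2\big)=\tfrac12\|g\|_2^2-\tfrac12\operatorname{dist}_2(g,T_t)^2 .$$

This function is convex, and every nearest point is a subgradient. Hence $p_t=\nabla\psi_t$ almost everywhere. Since the sets are nested, $\Delta_t=\psi_t-\psi_{t+1}\ge0$ on $\mathbb R^d$. The cube has squared diameter $4d$, so telescoping gives

$$\sum_t\mathbb E\,\Delta_t(g)\le2d. \tag{S1}$$

**Step 2.** Fix $t$ and $\tau>0$, and put $\ell=2\tau/c$. Restrict the potentials to a line parallel to a coordinate axis, with coordinate $r$. Let $a$ and $b$ be the right derivatives of $\psi_t$ and $\psi_{t+1}$ on this line. Both are nondecreasing with values in $[-1,1]$.

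Suppose $\Delta_t(r)\le\tau$. If $b(r)\ge a(r)+c$, convexity gives

$$0\le\Delta_t(r+\ell)\le\tau+\ell\,\big(a(r+\ell)-b(r)\big),$$

so $a(r+\ell)-a(r)\ge c/2$. If $b(r)\le a(r)-c$, then

$$0\le\Delta_t(r-\ell)\le\tau+\ell\,\big(b(r)-a(r-\ell)\big),$$

so $a(r)-a(r-\ell)\ge c/2$.

The nonnegative function $a(r+\ell)-a(r)$ has integral at most $2\ell$ over $\mathbb R$. Each of the two cases therefore occurs on a set of length at most $4\ell/c=8\tau/c^2$. For $r$ uniform on $[-1,1]$, their union has probability at most $8\tau/c^2$.

**Step 3.** Let $q_t=\Pr[\|p_t(g)-p_{t+1}(g)\|_\infty\ge c]$. Markov's inequality for the event $\Delta_t>\tau$, Fubini's theorem and a union bound over the $d$ coordinates give

$$q_t\le\frac{\mathbb E\,\Delta_t}{\tau}+\frac{8d\tau}{c^2}.$$

Taking the infimum over $\tau>0$ yields $q_t^2\le32d\,\mathbb E\Delta_t/c^2$. Summing over $t$ and using (S1) proves the lemma. ∎
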